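# Beyond Symmetric Transfer in Multi-Task Gradient Descent: Tight Limits on Faster Convergence for Quadratic Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-task gradient descent (MTGD) lets related tasks exchange their iterates. Existing analyses of its speed-up assume symmetric transfer and leave its largest possible size undetermined. In this paper, we determine its order for $T$ ill-conditioned quadratic tasks in dimension $d$, under the usual step size and self-weight conditions, when the transfer coefficients do not depend on the iterates. The baseline is gradient descent with the same step size on the best weighted average of the tasks. A fixed symmetric transfer matrix never beats this baseline. A fixed asymmetric matrix can: for each $T\geq3$ and $d\geq3$, the largest gain at small relative accuracy $\epsilon$ is of order $\min\{d,\ln(1/\epsilon)\}^{1-2/T}$. It is attained on a directed ring by rotated copies of one task with a common minimizer. Time-varying transfer gains at most $2\ln(1/\epsilon)$, and three tasks in dimension six attain this order. These gains require fine tuning. For any given tasks, schedule and accuracy, a gain of $g$ occurs for at most a fraction $21e^{-g/4}$ of the step sizes.**

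***Index Terms*—Multi-Task Optimization, Gradient Descent, Asymmetric Transfer, Lower Bounds**

## I. Introduction

The premise of evolutionary multitasking is that related problems can be solved sooner together than apart [2]. To give this premise a theoretical basis, Bai, Lin, Gupta and Ong [1] study MTGD, in which each task combines its gradient step with an average of the iterates of all tasks. Their convergence theorem admits asymmetric transfer. Their theorem on faster convergence requires symmetry, and it proceeds by comparing two upper bounds obtained from spectral radii. This raises two questions: how large can the speed-up be, and is symmetry only a convenience of the proof?

Related work does not settle these questions. MTGD is applied to multi-task learning in [3] and [4], and the acceleration theorem in [4] again assumes symmetry. Convergence of a multifactorial algorithm based on diffusion is analyzed in [5], and runtime bounds for transfer on discrete problems are given in [6].

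The MTGD iteration also coincides with decentralized gradient descent [7]. For a fixed primitive mixing matrix and vanishing step size, its rate is governed by a weighted average of the Hessians [8]. Oracle lower bounds such as [9], [10] exhibit hard instances, so they do not limit the gain on favorable ones. Recent papers find advantages in row-stochastic weights [11] and in agent-dependent step sizes [12]. Nonreversible drifts are also known to accelerate diffusions [13], but there the drift can be designed freely, whereas transfer vanishes whenever the tasks agree. We know of no earlier result giving the order of the largest gain of transfer over all weighted averages of the tasks.

Write $\ell=\ln(1/\epsilon)$. For quadratic tasks and coefficients that do not depend on the iterates, this paper makes three contributions.

1) We prove lower bounds that hold for every instance. On ill-conditioned problems, a fixed transfer matrix gains at most $O(\min\{\ell,dT\}^{1-2/T})$ over the best weighted average. A symmetric one gains nothing.
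2) We construct tasks on which a directed ring gains $\Omega(\min\{\ell,d\}^{1-2/T})$. In particular, with $T\geq3$ tasks, dimension at least $3\ell$ and a large condition number, the factor $\ell$ in the iteration count can fall to $\ell^{2/T}$ and no further.
3) We show that the best gain of time-varying transfer is of order $\ell$, and that every schedule achieves a large gain only on an exponentially small set of step sizes.

Section II defines the model. Section III proves the lower bounds, and Section IV gives the matching constructions. Section V treats the gradient-free case, and Section VI concludes.

## II. Preliminary

In this section, we recall MTGD and define the measure of speed-up.

### A. Multi-Task Gradient Descent

There are $T\geq2$ tasks

$$f_i(\theta)=\tfrac12(\theta-\theta_i^\star)^\top H_i(\theta-\theta_i^\star),\qquad \theta\in\mathbb R^d,\quad 0\prec H_i\preceq LI.$$

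MTGD is the iteration

$$\theta_i^{t+1}=\sum_{j=1}^Tm_{ij}^t\theta_j^t-\alpha\nabla f_i(\theta_i^t).\tag{1}$$

Following [1, Theorem 2], but without symmetry, we assume throughout that

$$m_{ij}^t\geq0,\qquad\sum_jm_{ij}^t=1,\qquad m_{ii}^t\geq\tfrac12,\qquad0<\alpha\leq\frac1{2L}.\tag{2}$$

A *schedule* is a sequence of matrices $M^t=(m_{ij}^t)$. It may be chosen with full knowledge of the tasks, but it does not depend on the iterates. A *single-matrix schedule* uses one matrix $M$ until a cutoff time $T_0\leq\infty$ and the identity afterwards.

Let $H=\operatorname{diag}\{H_i\}$, $\mathcal M^t=M^t\otimes I_d$, and

$$\Psi_t=(\mathcal M^{t-1}-\alpha H)\cdots(\mathcal M^0-\alpha H).$$

For a stacked vector $\Theta=[\theta_i]_{\rm vec}$, let $\|\Theta\|_{b,\infty}=\max_i\|\theta_i\|$. The same symbol denotes the operator norm induced on real vectors. Define

$$N(\epsilon)=\min\{t:\|\Psi_t\|_{b,\infty}\leq\epsilon\}.$$

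We always assume $\ell=\ln(1/\epsilon)\geq2$.

If the tasks share a minimizer, $N(\epsilon)$ is the number of iterations needed to reduce the error by the factor $\epsilon$ from every initial point. Otherwise it is a lower bound on that number. Indeed, the runs started at $\Theta^\star\pm\Theta$ differ by $2\Psi_t\Theta$, so one of them has error at least $\|\Psi_t\Theta\|_{b,\infty}$.

### B. Pooled Curvature and Gain

Transfer can help simply because one task is curved where another is flat. This effect is measured by the *pooled curvature*

$$\mu=\max\Big\{\lambda_{\min}\Big(\sum_ip_iH_i\Big):p_i\geq0,\ \sum_ip_i=1\Big\}.$$

Gradient descent on the best weighted average contracts by $1-\alpha\mu$ per step. It needs about $\ell/(\alpha\mu)$ steps, and it is at least as fast as gradient descent on any single task. We define the *gain* of a schedule as

$$\Gamma=\frac{\ell}{\alpha\mu N(\epsilon)}.$$

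TABLE I summarizes the results.

TABLE I: Largest gain when $\alpha\mu\ell\leq1/120$. The examples in the last two rows require a large condition number.

| Schedule | Upper bound on $\Gamma$ | Gain attained |
|---|---|---|
| Single symmetric matrix | $1/(1-\alpha\mu)$ | $1-\alpha\mu$ (identical tasks, no transfer) |
| Single matrix | $120\min\{\ell,dT\}^{1-2/T}$ | $\min\{\ell,d\}^{1-2/T}/6000$ (for $T,d\geq3$, $\ell\geq\ln T$) |
| Arbitrary | $2\ell$ | $\ell/920$ (for $T=3$, $d=6$) |

## III. Limits of Faster Convergence

In this section, we bound the gain, first for single-matrix schedules and then for arbitrary ones.

### A. Notations and Basic Facts

The norm $\|\cdot\|$ is Euclidean, $\rho$ is the spectral radius, $x^*$ is the conjugate transpose, and $\mathrm i$ is the imaginary unit. Set

$$\gamma=1-\frac2T,\qquad\vartheta=\frac{\gamma\pi}2=\frac\pi2-\frac\pi T,\qquad\Sigma=\{re^{\mathrm i\phi}:r\geq0,\ |\phi|\leq\vartheta\}.$$

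For a single matrix $M$, write

$$K=(I-M)\otimes I_d,\qquad B=\alpha H,\qquad A=K+B,\qquad\Phi=I-A.$$

For a positive probability vector $p$, let $\langle\Theta,\Theta'\rangle_p=\sum_ip_i\theta_i^*\theta_i'$.

**Lemma 1.** *For every complex $\alpha$ with $|2L\alpha-1|\leq1$, the matrix $\mathcal M^t-\alpha H$ does not increase $\|\cdot\|_{b,\infty}$ on complex vectors.*

*Proof.* Each eigenvalue $h$ of $H_i$ satisfies $|\alpha h-\frac12|\leq\frac12$. Since $m_{ii}^t\geq\frac12$, the normal matrix $m_{ii}^tI-\alpha H_i$ has norm at most $m_{ii}^t$. Now sum along block row $i$. □

The next fact is known. Its eigenvalue version is due to Dmitriev and Dynkin [14], and the form below also follows from [15].

**Lemma 2.** *Let $M$ be an irreducible stochastic matrix of order at most $T$, with stationary distribution $p$. Then $\langle\Theta,K\Theta\rangle_p\in\Sigma$ for every complex $\Theta$.*

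*Proof.* We have

$$\langle\Theta,K\Theta\rangle_p=\sum_{i\neq j}p_im_{ij}\,\theta_i^*(\theta_i-\theta_j).$$

The weights $p_im_{ij}$ form a circulation, so they are a nonnegative combination of simple directed cycles. By the discrete Fourier transform, a cycle of length $k\leq T$ contributes a nonnegative combination of the numbers

$$1-e^{2\pi\mathrm ir/k}=2\sin(\pi r/k)\,e^{\mathrm i(\pi r/k-\pi/2)},\qquad0<r<k.$$

These lie in the convex cone $\Sigma$. □

### B. Lower Bound under a Single Transfer Matrix

The sector makes the continuous-time dynamics bounded for complex times. We exploit this by the logarithmic convexity method of Krein and Prozorovskaya [16].

**Lemma 3.** *In the setting of Lemma 2, let $v$ be a real unit eigenvector for the smallest eigenvalue of $\sum_ip_iH_i$. Put $V=\mathbf1\otimes v$ and*

$$\varphi(z)=\langle V,e^{-zB}e^{-zA}V\rangle_p.$$

*If $k\geq1$, $s_0>0$, and $|\varphi(s)|\leq e^{-k}$ for all $s\geq s_0$, then $s_0\geq k^{2/T}/(5\alpha\mu)$.*

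*Proof.* For $|\arg z|\leq\pi/T$, Lemma 2 shows that the quadratic forms of $zA$ and $zB$ have nonnegative real part. Hence $e^{-zA}$ and $e^{-zB}$ are contractions in $\|\cdot\|_p$, and $|\varphi(z)|\leq1$.

Let $s_1=1/(4\alpha\mu)$. Starting from $V$, follow $\dot\Theta=-A\Theta$ for time $s_1$ and then $\dot\Theta=-B\Theta$ for time $s_1$. Since $KV=0$, in both stages

$$\frac{d}{ds}\|\Theta-V\|_p^2\leq-2\langle\Theta-V,B\Theta\rangle_p\leq\tfrac12\langle V,BV\rangle_p\leq\frac{\alpha\mu}2.$$

The middle inequality follows by completing the square. At the end, $\|\Theta-V\|_p\leq\frac12$. Thus $\varphi(s_1)\geq\frac12$, which forces $s_1<s_0$.

Consider $\zeta\mapsto\varphi(s_0(\sin\zeta)^{2/T})$ on the strip $0\leq\operatorname{Re}\zeta\leq\pi/2$, where $\operatorname{Re}\sin\zeta\geq0$. This function is continuous, holomorphic in the interior, and bounded by $1$. On the right edge, $\sin\zeta\in[1,\infty)$, so the function is bounded there by $e^{-k}$.

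Put $w=(s_1/s_0)^{T/2}$. Hadamard's three-lines theorem at $\zeta=\arcsin w\geq w$ gives $\frac12\leq e^{-2kw/\pi}$. Hence $w\leq1.1/k$ and $s_0\geq s_1k^{2/T}/1.1$. □

**Theorem 1.** *For all quadratic tasks and every single-matrix schedule satisfying* (2),

$$\rho(\Phi)\geq1-30(dT)^\gamma\alpha\mu,\qquad N(\epsilon)\geq\frac{\ell}{60\,\alpha\mu\min\{\ell,dT\}^\gamma}-\ell.\tag{3}$$

*If $M$ is symmetric, or more generally $p_im_{ij}=p_jm_{ji}$ for a positive probability vector $p$, then*

$$\rho(\Phi)\geq1-\alpha\mu,\qquad\|\Psi_t\|_{b,\infty}\geq(1-\alpha\mu)^t,\qquad N(\epsilon)\geq\frac\ell{\alpha\mu}-\ell.\tag{4}$$

*Proof.* For (3), restrict the iteration to a closed communicating class of $M$. These tasks evolve independently of the others, and the restriction increases neither $\rho(\Phi)$ nor $\|\Psi_t\|_{b,\infty}$. Lemmas 2 and 3 then apply with the original $T$ and $\mu$.

Whenever $t=N(\epsilon)$ is finite, write $\Psi_t=(I-B)^{t_2}\Phi^{t_1}$ with $t_1+t_2=t$.

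*Dependence on accuracy.* Let $j_1,j_2$ be independent Poisson variables with mean $s$. Then

$$e^{-sB}e^{-sA}=\mathbb E\big[(I-B)^{j_2}\Phi^{j_1}\big].$$

By Lemma 1, the matrix inside the expectation has block maximum norm at most $1$. Its norm is at most $\epsilon$ when $j_1,j_2\geq t$. Markov's inequality gives

$$\Pr(j_1<t)\leq2^{t-1}\,\mathbb E\,2^{-j_1}=2^{t-1}e^{-s/2}.$$

Therefore, for $s\geq2t+2\ell$,

$$|\varphi(s)|\leq\epsilon+2^te^{-s/2}\leq2\epsilon\leq e^{-\ell/2}.$$

Lemma 3 with $k=\ell/2$ yields

$$t\geq\frac{\ell^{2/T}}{20\alpha\mu}-\ell.\tag{5}$$

*Dependence on dimension.* Let $\lambda$ be an eigenvalue of $A$ with the smallest real part $\beta$. Since $B\succ0$, Lemma 2 gives $\beta>0$. Put $D=dT$ and $r=e^{-2}$.

In a $p$-orthonormal Schur basis, the contraction $e^{-2A/\beta}$ equals $\Lambda+\Delta$, with $\Lambda$ diagonal and $\Delta$ strictly triangular. Here $\|\Lambda\|=r$ and $\|\Delta\|\leq1+r$. Every product containing at least $D$ factors $\Delta$ vanishes. Since $2r+r^2<e^{-1}$,

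$$\|e^{-6DA/\beta}\|_p\leq\sum_{j<D}\binom{3D}jr^{3D-j}(1+r)^j\leq r^{-D}(2r+r^2)^{3D}\leq e^{-D}.$$

Lemma 3 applies with $k=D$ and $s_0=6D/\beta$, and gives

$$\beta\leq30D^\gamma\alpha\mu.\tag{6}$$

As $\rho(\Phi)\geq|1-\lambda|\geq1-\beta$, the first part of (3) follows.

Now let $\Theta$ be an eigenvector for $\lambda$ whose largest block $\theta_i$ has norm $1$. Block row $i$ of the eigenvalue equation gives

$$\beta=\sum_jm_{ij}(1-\operatorname{Re}\theta_i^*\theta_j)+\alpha\theta_i^*H_i\theta_i\geq\alpha\theta_i^*H_i\theta_i.$$

If $\beta<1$, Jensen's inequality implies

$$\|\Psi_t\Theta\|_{b,\infty}\geq|1-\lambda|^{t_1}\,\theta_i^*(I-\alpha H_i)^{t_2}\theta_i\geq(1-\beta)^t.\tag{7}$$

Splitting $\Theta$ into real and imaginary parts shows that $(1-\beta)^t\leq2\epsilon\leq e^{-\ell/2}$. Using $-\ln(1-\beta)\leq\beta/(1-\beta)$, we obtain $t\geq\frac\ell2(\beta^{-1}-1)$. This also holds trivially if $\beta\geq1$. Together with (5) and (6), it proves (3).

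*The symmetric case.* Under the additional hypothesis, $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_p$. With $V$ as in Lemma 3, its smallest eigenvalue satisfies $\beta\leq\langle V,AV\rangle_p\leq\alpha\mu$, and it has a real eigenvector. The derivation of (7) is valid for every $t$, which proves (4). □

### C. Lower Bound under Time-Varying Transfer

For a general schedule, we let the step size become complex in place of time.

**Theorem 2.** *Fix quadratic tasks, a schedule satisfying* (2)*, and $\epsilon$.*

*(a) For every admissible step size, $N(\epsilon)\geq1/(2\alpha\mu)$.*

*(b) If $\alpha$ is uniformly distributed on $(0,\alpha_0]$, where $\alpha_0\leq1/(2L)$, then $\Pr(\Gamma\geq g)\leq21e^{-g/4}$ for all $g>0$.*

*Proof.* Fix $t\geq1$ and define

$$\bar H=\frac1t\sum_{s=0}^{t-1}\sum_j[M^{t-1}\cdots M^{s+1}]_{1j}H_j.$$

This is a convex combination of the Hessians. Let $v$ be a real unit eigenvector for its smallest eigenvalue, and put $c=t\lambda_{\min}(\bar H)\leq t\mu$.

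Substitute $\alpha=z/(1+Lz)$, and let $q(z)$ be $v^\top$ times the first block of $\Psi_t(\mathbf1\otimes v)$. Then $q$ is a real rational function. Lemma 1 and differentiation at zero give

$$|q(z)|\leq1\quad(\operatorname{Re}z\geq0),\qquad q(z)=1-cz+O(z^2).$$

For admissible real step sizes, $z\leq2\alpha$, $dz/d\alpha\geq1$, and $|q(z)|\leq\|\Psi_t\|_{b,\infty}$.

We use Harnack's inequality in the following form: if $h\geq0$ is harmonic on the right half-plane, then $h(z)/z$ is nonincreasing for real $z>0$.

(a) Apply this to the real part of $(1-q)/(1+q)$. It gives

$$\frac{1-q(z)}{1+q(z)}\leq\frac{cz}2\leq\alpha\mu t.$$

At $t=N(\epsilon)$ we have $|q(z)|\leq\epsilon<\frac13$, so the left side is at least $\frac12$.

(b) List the zeros $\zeta_k$ of $q$ in the open right half-plane, with multiplicity. Divide $q$ by all the factors $(z-\zeta_k)/(z+\bar\zeta_k)$. The quotient has no zeros in that half-plane and is bounded there by $1$, by the maximum principle. Thus, for $z>0$,

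$$-\ln|q(z)|=h(z)+\sum_k\operatorname{artanh}\frac{2z\operatorname{Re}\zeta_k}{z^2+|\zeta_k|^2},$$

where $h\geq0$ is harmonic. Put $c_k=2\operatorname{Re}\zeta_k/|\zeta_k|^2$ and $c_0=c-\sum_kc_k$. Then $h(z)/z\to c_0$ as $z\downarrow0$, so $0\leq h(z)\leq c_0z$.

Apply $\operatorname{artanh}(ux)\leq u\operatorname{artanh}x$ with $u=\operatorname{Re}\zeta_k/|\zeta_k|$. This gives

$$y(z):=\frac{-\ln|q(z)|}{cz}\leq\frac{c_0}c+\sum_k\frac{c_k}c\,\chi\Big(\frac z{|\zeta_k|}\Big),\qquad\chi(x)=\frac1{2x}\ln\Big|\frac{1+x}{1-x}\Big|.\tag{8}$$

For $x<1$, the power series of $\chi$ gives $e^{\chi(x)}\leq e/\sqrt{1-x^2}$. For $x>1$, we have $\chi(x)\leq\chi(1/x)$. Hence the mean of $e^\chi$ over $(0,R)$ is at most $e\pi/2$ when $R\leq1$. When $R>1$, it is at most

$$\frac eR\Big(\frac\pi2+\sqrt{R^2-1}\Big)\leq e\sqrt{1+\pi^2/4}<5.1.$$

The right side of (8) is a convex combination, so the mean of $e^y$ over any interval $(0,R)$ is also at most $5.1$. Consequently,

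$$\int_0^{\alpha_1}e^y\,d\alpha\leq10.2\,\alpha_1\qquad(\alpha_1\leq\alpha_0).$$

Now take $t=\lfloor2\ell/(g\alpha_1\mu)\rfloor$. Suppose that $\alpha\in(\alpha_1/2,\alpha_1]$ has gain at least $g$. Then $1\leq N(\epsilon)\leq t$, so $|q(z)|\leq e^{-\ell}$ by Lemma 1. It follows that $y\geq\ell/(2\alpha_1\mu t)\geq g/4$.

Such step sizes therefore have measure at most $10.2\,\alpha_1e^{-g/4}$. Summing over $\alpha_1=2^{-j}\alpha_0$, $j\geq0$, proves (b). □

## IV. Faster Convergence under Asymmetric Transfer

In this section, we attain the orders in Theorems 1 and 2(a). All tasks have minimizer $0$. We fix $\xi>0$ and write $\kappa=L/\xi$.

### A. Prescribing the Slow Dynamics

Let $T\geq3$. The *directed ring* of strength $m\in(0,\frac14]$ has $m_{jj}=1-m$ and $m_{j,j+1}=m$, with indices modulo $T$. Put

$$a=2m\sin^2(\pi/T),\qquad b=m\sin(2\pi/T).$$

Then $b/a=\tan\vartheta$ and $a^2+b^2=2ma$.

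The next lemma is a converse to Lemma 2. Although every Hessian is symmetric, the ring can realize a prescribed nonsymmetric matrix $G$ on its slow modes.

**Lemma 4.** *Let $d\geq3n$. Let $G,P$ be real $n\times n$ matrices, with $P$ symmetric positive definite, such that*

$$x^*(G-P)x\in\Sigma\quad\text{for all }x\in\mathbb C^n,\tag{9a}$$

$$\|G\|\leq a/2,\tag{9b}$$

$$\alpha\xi+2m+6m\|G\|\|P^{-1}\|\leq\alpha L.\tag{9c}$$

*Then there are orthogonally similar Hessians $\xi I\preceq H_j\preceq LI$ for which the ring has the following properties.*

*(i) For every real unit vector $u$,*

$$\alpha\mu\leq\alpha\xi+u^\top GP^{-1}G^\top u+2u^\top Gu.$$

*(ii) $\Phi$ has an invariant subspace $\mathcal E$ on which it is orthogonally equivalent to $S=(1-\alpha\xi)I-G$.*

*(iii) $\|\Phi\|\leq1$. For real $\Theta\perp\mathcal E$, we have $\Theta^\top A\Theta\geq\frac a5\|\Theta\|^2$ and $\|\Phi\Theta\|\leq e^{-a/10}\|\Theta\|$.*

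*Proof.* *Construction.* Let $G_{\rm s}$ and $G_{\rm a}$ be the symmetric and skew parts of $G$. By (9a), the Hermitian matrix

$$(G_{\rm s}-P)/a+\mathrm iG_{\rm a}/b$$

is positive semidefinite. Write it as $C^*C$ with $C$ square, and set

$$Y=\begin{pmatrix}\operatorname{Re}C\\\operatorname{Im}C\end{pmatrix},\qquad J=\begin{pmatrix}0&-I_n\\I_n&0\end{pmatrix},\qquad Z=Y^\top Y.$$

Since $C^*C=Y^\top Y-\mathrm iY^\top JY$, we have

$$aZ=G_{\rm s}-P,\qquad Y^\top(aI-bJ)Y=G-P.\tag{10}$$

In particular, $\|Z\|\leq\|G\|/a\leq\frac12$. Define

$$X=(I-Z)^{1/2},\qquad E=\begin{pmatrix}X\\Y\\0\end{pmatrix}\in\mathbb R^{d\times n},\qquad Q=\operatorname{diag}\big(I_n,\,e^{2\pi J/T},\,I_{d-3n}\big).$$

Then $E^\top E=I$, and $Q$ is orthogonal of order $T$. Moreover, $m(I-Q)=\operatorname{diag}(0,\,aI-bJ,\,0)$.

Let $F=EG-m(I-Q)E$. By (10), $E^\top F=P$. The Hessians are $H_j=Q^jH_0Q^{-j}$, where

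$$\alpha H_0=\alpha\xi I+FP^{-1}F^\top+a(I-EE^\top).\tag{11}$$

The middle term is the one used to impose several secant equations in quasi-Newton updates [17]. It ensures that $\alpha H_0E=\alpha\xi E+F$.

Clearly $H_0\succeq\xi I$. Since $\|G\|\leq m$,

$$\|F\|\leq\|G\|+\sqrt{2ma\|Z\|}\leq(1+\sqrt2)\sqrt{m\|G\|}.$$

Thus $\|F\|^2\leq6m\|G\|$. As $a\leq2m$, condition (9c) gives $H_0\preceq LI$.

(i) Let $w=(X^{-1}u,0,0)$. Then $Qw=w$, $\|w\|\geq1$, $E^\top w=u$ and $F^\top w=G^\top u$. Also,

$$a\,w^\top(I-EE^\top)w=a\,u^\top Z(I-Z)^{-1}u\leq2a\,u^\top Zu\leq2u^\top Gu.$$

The Rayleigh quotient of $w$ is the same for all $H_j$, so it bounds $\mu$. Equation (11) now gives (i).

(ii) Let $\mathcal E$ be the range of the isometry $x\mapsto T^{-1/2}[Q^jEx]_{\rm vec}$. One MTGD step sends the block $Q^jEx$ to

$$Q^j\big(E-m(I-Q)E-\alpha\xi E-F\big)x=Q^jESx.$$

(iii) On the ring, $\|K\Theta\|^2=2m\,\Theta^\top K\Theta$. Also, $\|B\Theta\|^2\leq\frac12\Theta^\top B\Theta$. Since $m\leq\frac14$, it follows that $\|A\Theta\|^2\leq\Theta^\top A\Theta$. Hence

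$$\|\Phi\Theta\|^2\leq\|\Theta\|^2-\Theta^\top A\Theta,\tag{12}$$

and in particular $\|\Phi\|\leq1$.

For $\Theta\perp\mathcal E$, write $\theta_j=Q^j(Ec_j+r_j)$ with $E^\top r_j=0$. Then $\sum_jc_j=0$. With $c$ and $r$ denoting the stacked vectors, $\|\Theta\|^2=\|c\|^2+\|r\|^2$.

Let $x_j$ be the first $n$ coordinates of $\theta_j$, let $\bar x$ be their mean, and put $\delta^2=\sum_j\|x_j-\bar x\|^2$. The smallest nonzero eigenvalue of the symmetric part of $I-M$ is $a$. Together with (11), this gives

$$\Theta^\top A\Theta\geq a(\delta^2+\|r\|^2).$$

The vector $x_j$ equals $Xc_j$ plus the first $n$ coordinates of $r_j$. Therefore $\delta\geq\|c\|/\sqrt2-\|r\|$, which implies $\|\Theta\|^2\leq5(\delta^2+\|r\|^2)$. This proves the first estimate in (iii), and (12) gives the second. □

### B. Optimal Gain on a Directed Ring

We take $G$ to be a fractional power of a shifted difference matrix. Fractional integration is the classical example of a Volterra operator with numerical range in a sector [18]. The diagonal scaling used below is standard for triangular Toeplitz matrices [19].

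**Theorem 3.** *Let $T\geq3$, $n\geq1$, $d\geq3n$, $\kappa\geq n^2T^2$ and $0<\alpha\leq1/(2L)$. There are quadratic tasks with a common minimizer, orthogonally similar Hessians $\xi I\preceq H_j\preceq LI$, and $\mu\leq2\xi$, for which the directed ring of strength $m=\alpha L/(36n)$ satisfies*

$$\|\Phi^t\|\leq2^{k+1}\exp\big(-k^\gamma\alpha\xi t/192\big)\tag{13}$$

*for all $t\geq0$ and all real $k\in[1,n]$. Consequently, $\rho(\Phi)\leq\exp(-n^\gamma\alpha\xi/192)$. If $\ell\geq\ln T$, then*

$$N(\epsilon)\leq\frac{500\,\ell}{\alpha\xi\min\{\ell,n\}^\gamma}.\tag{14}$$

*Proof.* Put $\tau=\alpha\xi/24$. Since $\sin^2(\pi/T)\geq27/(4T^2)$,

$$3n\tau\leq\frac{\alpha L}{8nT^2}\leq\frac a2.\tag{15}$$

For $x\in\mathbb C^n$, let $\hat x(z)=\sum_{j=1}^nx_jz^j$. Integrals below are means over the unit circle. Define the Toeplitz matrix $\mathcal T(\psi)$ by

$$y^*\mathcal T(\psi)x=\int\overline{\hat y}\,\psi\,\hat x.$$

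Its norm is at most $\max|\psi|$. If $\psi$ is holomorphic near the closed unit disk, then $\mathcal T(\psi)=\psi(U)$, where $U$ is the lower shift matrix.

Let $s(z)=1+n(1-z)$. On the closed disk, $\operatorname{Re}s\geq1$ and $|s|\leq3n$. Define

$$G=\tau\,\mathcal T(s^\gamma),\qquad P=\frac{2\tau}\pi\,\mathcal T(|s|^{\gamma-1}).$$

Both matrices are real, and $P$ is symmetric positive definite.

*Conditions* (9). Let $\delta=\pi/2-|\arg s|$. By concavity of the sine,

$$\operatorname{Re}s^\gamma-\cot\vartheta\,|\operatorname{Im}s^\gamma|=|s|^\gamma\frac{\sin(\gamma\delta)}{\sin(\gamma\pi/2)}\geq\frac{2\delta}\pi|s|^\gamma\geq\frac2\pi|s|^{\gamma-1}.$$

The last step uses $\delta\geq\sin\delta\geq1/|s|$. Thus the symbol of $G-P$ takes values in $\Sigma$, which proves (9a).

Next, $\|G\|\leq\tau(3n)^\gamma$, so (15) gives (9b). Finally, $\|P^{-1}\|\leq\frac\pi{2\tau}(3n)^{1-\gamma}$ and $\alpha\xi\leq\alpha L/9=4mn$. The left side of (9c) is therefore at most $(6+9\pi)mn<36mn=\alpha L$.

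*Pooled curvature.* On the unit circle, $|s|^2=1+n(n+1)|1-z|^2$. Take the unit vector with $u_j$ proportional to $\sin(\pi j/(n+1))$. Then

$$\int|1-z|^2|\hat u|^2=2-2\cos\frac\pi{n+1},\qquad\text{so}\qquad\int|s|^2|\hat u|^2\leq1+\pi^2.$$

For real $x$, the Cauchy–Schwarz inequality gives

$$(u^\top Gx)^2\leq\tau^2\int|s|^{1+\gamma}|\hat u|^2\int|s|^{\gamma-1}|\hat x|^2\leq\frac{\pi\tau}2(1+\pi^2)\,x^\top Px.$$

Choosing $x=P^{-1}G^\top u$ yields $u^\top GP^{-1}G^\top u\leq17.1\tau$. Also, $u^\top Gu\leq\tau\sqrt{1+\pi^2}\leq3.3\tau$. Lemma 4(i) gives $\alpha\mu\leq\alpha\xi+24\tau=2\alpha\xi$.

*Decay on $\mathcal E$.* We have $S=I-\zeta(U)$, where $\zeta=\alpha\xi+\tau s^\gamma$. On the disk, $\zeta\in\Sigma$. By (15) and $m\leq1/72$,

$$|\zeta|\leq27n\tau\leq9m\sin^2(\pi/T)\leq\cos\vartheta.$$

Thus $|\zeta|^2\leq\operatorname{Re}\zeta$, and $|1-\zeta|^2\leq1-\operatorname{Re}\zeta$.

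Let $r=1-k/(2n)$. Concavity of $\ln\cos$ implies $\operatorname{Re}s^\gamma\geq(\operatorname{Re}s)^\gamma$, which is at least $k^\gamma/2$ on $|z|=r$. Hence $|1-\zeta|\leq e^{-\tau k^\gamma/4}$ on that circle.

Conjugation by $\operatorname{diag}(r^j)$ turns $U$ into $rU$. This diagonal matrix has condition number at most $r^{-n}\leq2^k$. Therefore

$$\|S^t\|\leq2^ke^{-\tau k^\gamma t/4}.$$

*Decay on the whole space.* By Lemma 4(ii) and (iii), each step reduces the distance to $\mathcal E$ by a factor $e^{-a/10}$. Decompose the iterate orthogonally after $\lfloor t/2\rfloor$ steps. Since $\|\Phi\|\leq1$ and $a\geq6n\tau$,

$$\|\Phi^t\|\leq\|S^{\lceil t/2\rceil}\|+e^{-a\lfloor t/2\rfloor/10}\leq(2^k+2)e^{-\tau k^\gamma t/8}.$$

This proves (13). Taking $k=n$ and $t\to\infty$ gives the bound on $\rho(\Phi)$.

For (14), take $k=\min\{\ell,n\}$ and use $\|\Phi^t\|_{b,\infty}\leq\sqrt T\|\Phi^t\|$. We have $\sqrt T\,2^{k+1}\leq e^{1.54\ell}$, so every $t\geq488\ell/(\alpha\xi k^\gamma)$ suffices. □

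**Remark 1.** *Let $d\geq3$, $\ell\geq\ln T$ and $\kappa\geq\ell^2T^2$. The choice $n=\lfloor\min\{\ell,d/3\}\rfloor$ gives $\Gamma\geq\min\{\ell,d\}^\gamma/6000$. When $\alpha\mu\ell\leq1/120$, this matches Theorem 1 up to an absolute constant if $d\geq\ell$, and up to $O(T^\gamma)$ otherwise.*

*On these tasks, single task gradient descent and every symmetric single-matrix schedule need $\Omega(\ell/(\alpha\xi))$ steps. For $d\geq3\ell$, the ring needs only $O(\ell^{2/T}/(\alpha\xi))$. Thus about $\ln\ell$ tasks suffice to reach the universal bound of Theorem 2(a).*

### C. Optimal Gain with Three Phases

Theorem 1 allows one transfer matrix followed by a cutoff. The next result shows that it cannot be extended to schedules with three phases.

**Theorem 4.** *There is an absolute constant $\kappa_0$ with the following property. For $\kappa\geq\kappa_0$ and $0<\alpha\leq1/(2L)$, there are three quadratic tasks on $\mathbb R^6$ with a common minimizer, $\xi I\preceq H_j\preceq LI$ and $\mu\leq2\xi$, such that for every $\epsilon$ some schedule with three constant phases satisfies* (2) *and*

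$$N(\epsilon)\leq\frac1{\alpha\xi}\Big(76+\frac{384\,\ell}{\sqrt\kappa}\Big).$$

*In particular, $\Gamma\geq\ell/920$ when $\kappa\geq\ell^2$.*

*Proof.* A symmetric phase will suppress all directions but one. A ring phase will turn that direction through a right angle, and a second symmetric phase will suppress it too.

Set $\eta=\kappa^{-1/2}$, $\tau=\alpha\xi/24$ and $m=\eta\alpha L/36$. With $T=3$, we have $a=\tau/\eta$. Take

$$G=\tau\begin{pmatrix}3&-1\\1&3\end{pmatrix},\qquad P=\tau\begin{pmatrix}1&0\\0&\eta\end{pmatrix}.$$

Condition (9a) holds because $\frac12<\tan(\pi/6)$. Since $\|G\|=\sqrt{10}\,\tau$, conditions (9b) and (9c) hold for $\kappa\geq40$. Choose the unit vector $u$ with $G^\top u=\sqrt{10}\,\tau(1,0)^\top$. Lemma 4(i) gives $\alpha\mu\leq\alpha\xi+16\tau\leq48\tau=2\alpha\xi$.

Below, $M$, $A$ and $\Phi$ refer to the ring.

*The symmetric phase.* Let $M_0=\frac14(I+\mathbf1\mathbf1^\top)$, with associated matrices $A_0$ and $\Phi_0$. Put $\bar B=\frac\alpha3\sum_jH_j$.

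Averaging (11) over the rotations removes the blocks between the first two and the last four coordinates. The lower diagonal block of $\bar B$ is at least $\frac a2I$, because $\|Y\|^2\leq\frac12$. The upper block dominates $XGP^{-1}G^\top X$, whose largest eigenvalue is at least $5a$. Thus $\bar B$ has at most one eigenvalue below $a/2$.

Write $\Theta=\mathbf1\otimes\bar\theta+\Theta'$, where the blocks of $\Theta'$ sum to zero. Since $0\preceq B\preceq\frac12I$,

$$\Theta^\top A_0\Theta=\tfrac34\|\Theta'\|^2+\Theta^\top B\Theta\geq\tfrac14\|\Theta'\|^2+\tfrac32\bar\theta^\top\bar B\bar\theta.$$

By the min–max principle, $A_0$ has at most one eigenvalue below $a/4$. Let $W$ be a real unit eigenvector for its smallest eigenvalue, which is at most $\alpha\mu$. Since $0\preceq A_0\preceq\frac54I$, the matrix $\Phi_0$ is a contraction and has norm at most $1-a/4$ on $W^\perp$.

*The turning phase.* Decompose $W=W_1+W_2$ with $W_1\in\mathcal E$ and $W_2\perp\mathcal E$. For $T=3$, the ring satisfies $\Theta^\top K\Theta=a\|\Theta'\|^2$. Hence $W^\top AW\leq W^\top A_0W\leq48\tau$. Lemma 4(ii) gives $W_1^\top AW_1\leq27\tau$.

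Lemma 4(iii) and the triangle inequality for $(\Theta^\top A\Theta)^{1/2}$ now give

$$\|W_2\|^2\leq\frac5a\big(\sqrt{48\tau}+\sqrt{27\tau}\big)^2=735\,\eta.$$

Let $t_*=\lceil\pi/\tau\rceil$. By Lemma 4(ii),

$$W^\top\Phi^{t_*}W\leq\|W_1\|^2\operatorname{Re}\big[(1-27\tau-\mathrm i\tau)^{t_*}\big]+2\|W_2\|.$$

Since $\tau\leq1/(48\kappa)$, the right side tends to $-e^{-27\pi}$ as $\kappa\to\infty$, uniformly in $\alpha$. Choose $\kappa_0\geq40$ so that it is negative for all $\kappa\geq\kappa_0$.

On the other hand, $W^\top\Phi_0^{t_*}W>0$. By continuity, there is $\omega\in(0,1)$ for which $M_\omega=(1-\omega)M_0+\omega M$ gives $W^\top\Phi_\omega^{t_*}W=0$. This matrix satisfies (2), and $\|\Phi_\omega\|\leq1$.

*The schedule.* Use $M_0$ for $t'$ steps, $M_\omega$ for $t_*$ steps, and $M_0$ for another $t'$ steps. The matrix $\Phi_0^{t'}$ equals $cWW^\top$, with $|c|\leq1$, plus a remainder of norm at most $e^{-at'/4}$. The term containing both rank-one parts vanishes, so

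$$\|\Phi_0^{t'}\Phi_\omega^{t_*}\Phi_0^{t'}\|_{b,\infty}\leq2\sqrt3\,e^{-at'/4}.$$

Take $t'=\lceil4(\ell+2)/a\rceil$. Then $N(\epsilon)\leq t_*+2t'\leq3+(\pi+16\eta\ell)/\tau$, which implies the stated bound. □

## V. Gradient-Free Multitasking

Multi-task evolution strategies [1] replace the gradient in (1) by a sampled estimate. Consider the version with unnormalized fitness values and a prescribed schedule. Its estimate is an average of terms $f_i(\theta_i+\sigma\nu)\nu/\sigma$, with fresh samples $\nu\sim\mathcal N(0,I_d)$.

**Corollary 1.** *For this version on quadratic tasks, the lower bounds on $N(\epsilon)$ in Theorems 1 and 2 also bound the number of generations needed to reduce the expected error by the factor $\epsilon$ from every initial point. This holds for every population size and every $\sigma>0$.*

*Proof.* For a quadratic function, the estimate has conditional mean $\nabla f_i(\theta_i)$, which is affine in $\theta_i$. Hence $\mathbb E\Theta^t$ follows (1). Jensen's inequality gives $\mathbb E\|\Theta^t-\Theta^\star\|_{b,\infty}\geq\|\mathbb E\Theta^t-\Theta^\star\|_{b,\infty}$. □

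## VI. Conclusion

We determined the order of the largest speed-up that prescribed transfer can give MTGD on ill-conditioned quadratic tasks. A fixed symmetric matrix can only pool the curvature of the tasks. For each $T\geq3$, a fixed asymmetric matrix can gain a further factor of order $\min\{d,\ln(1/\epsilon)\}^{1-2/T}$, and no more. Time-varying transfer can gain a factor of order $\ln(1/\epsilon)$, and no more. The symmetry assumption of [1] is therefore a real restriction.

The examples establish theoretical limits and are not practical tuning rules. They use a common minimizer, their constants are large, and Theorem 2 shows that their sensitivity to the step size is unavoidable. Our bounds do not cover fitness normalization or coefficients computed from the iterates, both of which are used in the experiments of [1]. The best gain of time-varying transfer between exactly two tasks remains open.
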